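# Detecting Nonlinear Causality in Nearly Deterministic Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long one trajectory must be to reveal the Granger causal graph of a sparse additive autoregression as the noise level $\sigma$ tends to zero. For $p$ series, bounded noise and couplings of smoothness $d\ge1$, the minimax length is of order $\log p+\sigma^{-1/d}$. Less noise therefore makes the problem harder. For Gaussian noise, we show that rapid mixing does not lower the exponent $1/d$. Uniform expansion does: below a sharp threshold on the inverse Jacobian, the length drops to $\log p+\log(1/\sigma)$. If such a network starts from a uniformly random state, then $O(\log p)$ observations and $O(p^2\log p)$ operations suffice, even with no noise at all.

## 1 Introduction

Yang, Yu, Wang and Zhao (2018) proposed to detect nonlinear Granger causality by fitting a sparse additive model (SpAM) to a multivariate time series. We study their model with the noise level made explicit:

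$$
X_i[t+1]=F_i(U[t])+\sigma\xi_i[t+1],\qquad F_i(u)=\sum_{j=1}^p f_{ij}(u_j),\qquad U_j[t]=X_j[t]\bmod 1. \tag{1.1}
$$

A bounded series can be rescaled to stay in $[0,1)$. Then $U=X$, and (1.1) is their model. Reducing modulo 1 also admits phase variables and unbounded noise.

The parents of $i$ are $\mathcal P_i=\{j:f_{ij}\not\equiv0\}$. We observe $X[0],\dots,X[n]$ and ask how large $n$ must be to find them.

### 1.1 Motivations

**Why small noise?** Many systems in climatology, ecology and neuroscience are modeled as nonlinear dynamics with weak random forcing. Whether Granger's (1969) approach applies to them is disputed. Sugihara et al. (2012) argue that it is unsuited to deterministic systems, and Runge (2018) discusses how determinism undermines conditional independence methods. In contrast, the signal condition of Yang et al. (2018, Theorem 3.1) becomes weaker as $\sigma$ decreases. That theorem is stated for sufficiently large $n$, so it does not settle the matter.

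**Why should the noise level matter?** Noise corrupts the response, but it also gives each series variation of its own, which separates a parent from its synchronized copies. In a stationary linear model the two effects cancel, because $\sigma$ only rescales the data. In a nonparametric model, fine features of the couplings can imitate the noise. The graph cannot be found until these features are resolved, unless the dynamics supplies another source of variation.

### 1.2 Related Works

**Stochastic networks.** Yang et al. (2018) and Zhou and Raskutti (2018) analyze additive autoregressions under mixing and nondegeneracy conditions on the process. Bento et al. (2010) and Kang and Hajek (2021) bound the observation time for linear networks. Our general upper bound uses fresh noise in place of mixing, an idea found in Hall et al. (2019) and Simchowitz et al. (2018). We know of no earlier minimax analysis of graph recovery as $\sigma\to0$.

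**Chaotic networks.** The closest result is due to Pereira, Roque dos Santos and van Strien (2023). They reconstruct sparse networks from logarithmically many observations, assuming a polynomial library, exponential mixing and a nearly product invariant measure. For expanding networks we need none of these three assumptions. Our variation estimate follows Lasota and Yorke (1973) and its lattice version in Keller and Liverani (2006).

**Functions that imitate noise.** This device is classical in variance estimation (Wang et al., 2008). Kong and Valiant (2018) use moment matching to show that an unknown design can conceal the residual variance. Here the design is produced by the system itself, and everything that produces it is observed. Our lower bounds must work under that constraint.

### 1.3 Our Contribution

We obtain the following trajectory lengths.

| Dynamics | Length | Theorem |
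|---|---|---|
| Arbitrary, bounded noise | $\Theta(\log p+\sigma^{-1/d})$ | 3.1, 3.2 |
| Rapidly mixing, Gaussian noise, $p=\lceil\sigma^{-4}\rceil$ | $\sigma^{-1/d+o(1)}$ | 3.1, 3.3 |
| Expanding, bounded noise, worst initial state | $\Theta(\log p+\log(1/\sigma))$ | 3.2 |
| Expanding, uniform initial state, including $\sigma=0$ | $O(\log p)$ | 4.1 |

No upper bound assumes stationarity, mixing or a restricted eigenvalue condition.

**Notations.** We write $\langle a,b\rangle_n=n^{-1}\sum_{t=0}^{n-1}a[t]b[t]$, with norm $\|\cdot\|_n$. A function $G$ is identified with the vector $(G(U[t]))_{t<n}$. For a fixed node $i$, we put $y[t]=X_i[t+1]$ and $\xi[t]=\xi_i[t+1]$. The torus is $\mathbb T^p=(\mathbb R/\mathbb Z)^p$. Constants $c,C$ may depend on the fixed parameters below, but never on $n$, $p$ or $\sigma$.

## 2 SpAMs with Small Noise

Fix an integer $s$, numbers $B,M\ge1$ and $\kappa\in(0,1/2]$, and a smoothness $d=l+\alpha\ge1$, where $l$ is an integer and $\alpha\in(0,1]$. Let $\mathcal H$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,l$ are bounded by $B$, and whose $l$-th derivative is $\alpha$-Hölder with constant $B$. These functions are $B$-Lipschitz.

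**Assumption 2.1 (General setup).**

(A1) Every $f_{ij}$ lies in $\mathcal H$, and $|\mathcal P_i|\le s$ for every $i$.

(A2) The $\xi_i[t]$ are i.i.d. and independent of $X[0]$. Their density has total variation at most $M$, and $\mathbb Ee^{\lambda\xi_i[t]}\le e^{\lambda^2/2}$ for all real $\lambda$.

The uniform law on $[-1,1]$ and the standard normal law both satisfy (A2).

### 2.1 Visible Edges

An edge cannot be detected if its function is flat wherever the trajectory goes. Define the steep set

$$
A_{ij}=\{x\in[0,1):\ |f_{ij}(v)-f_{ij}(w)|\ge\kappa|v-w|\ \text{ for all }v,w\in[0,1]\cap[x-\kappa,x+\kappa]\}.
$$

The edge $j\to i$ is **visible** if $U_j[t]\in A_{ij}$ for at least $\kappa n$ times $t<n$. A monotone coupling with absolute slope at least $\kappa$ is always visible. When $d>1$, a fixed positive lower bound on the mean squared slope along the trajectory implies visibility for a suitable $\kappa$.

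An estimator **succeeds** if it reports every visible edge and no absent edge. If all edges are visible, this is exact recovery. Refitting on the selected parents then gives the oracle estimator of Yang et al. (2018).

### 2.2 Expanding Networks

Let $\mathcal C_\infty$ be the class of all networks satisfying (A1). For finite $\theta>0$, let $\mathcal C_\theta$ be the subclass satisfying two more conditions.

(E1) Each $f_{ij}$ is $C^2$, the difference $f_{ij}(1)-f_{ij}(0)$ is an integer, and the first two derivatives agree at $0$ and $1$. Thus $F$ induces a $C^2$ map of $\mathbb T^p$.

(E2) The Jacobian $DF(u)=(f'_{ij}(u_j))$ has an inverse $W(u)$, and for every $j$,

$$
\sum_k\sup_u|W_{kj}(u)|\le\theta,\qquad \sum_i\sup_x|f''_{ij}(x)|\le B.
$$

We call a network **expanding** in either of two cases.

- It belongs to $\mathcal C_\theta$ with $\theta<1$.
- It satisfies (A1), all $f_{ij}$ are $C^2$ on the closed pieces of a partition of $[0,1]$ into intervals of length at least $1/B$, and (E2) holds piecewise with $\theta<1/2$.

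The second case includes coupled zigzag maps of an interval, for which the reduction modulo 1 is never used.

The bound on $W$ is easy to check. If $|f'_{jj}|\ge\lambda$ and $\sum_{i\ne j}\sup|f'_{ij}|\le\gamma<\lambda$ for all $j$, a Neumann series gives $\theta=1/(\lambda-\gamma)$.

### 2.3 Connection Between Chaos and Independent Noise

For an integrable function $\mu$ on $\mathbb T^p$, put

$$
V_k(\mu)=\sup\Big\{\int\mu\,\partial_k\varphi:\ \varphi\in C^1(\mathbb T^p),\ |\varphi|\le1\Big\},\qquad V(\mu)=\max_kV_k(\mu).
$$

Let $V_0=\min\{V(\mu_0),M/\sigma\}$, where $\mu_0$ is the density of $U[0]$. We set $V(\mu_0)=\infty$ if there is no density.

Cut each coordinate into $q$ equal cells. A set $E\subseteq\mathbb T^p$ is **$(q,L,\delta)$-thin** if:

- membership in $E$ depends only on the cells of at most $L$ coordinates; and
- for some $j$, every section of $E$ in direction $j$ has length at most $\delta$.

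An approximate additive relation involving a visible parent would force frequent visits to a thin set. Independent uniform samples rarely visit such sets. The same holds for an expanding network, uniformly in its size.

**Lemma 2.2 (Thin sets).** For expanding networks there is $\delta_0=\delta_0(\kappa,\theta,B)>0$ with the following property. For all $q,L$ there are $c,C$ such that, if $n\ge C\log(p+V_0)$, then with probability at least $1-e^{-cn}$ the points $U[0],\dots,U[n-1]$ visit every $(q,L,\delta_0)$-thin set fewer than $\kappa n/2$ times.

*Proof sketch.* Expansion contracts $V$ up to an additive constant. It still does so when the density is reweighted by a small reward for visiting the set. Hence all reweighted densities give the set small mass, which bounds the exponential moment of the number of visits. The full proof is in Section 6.2.

It is essential that $\delta_0$ does not depend on $q$ or $L$. The argument never uses convergence to equilibrium.

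## 3 Main Results: The Minimax Trajectory Length

Let $\mathcal F$ be the set of sums $\sum_{k\in S}g_k(u_k)$ with $|S|\le s$ and $g_k\in\mathcal H$. Let $\mathcal F_{-j}$ consist of those with $j\notin S$. The **sparse Granger test** reports $j\to i$ when

$$
\inf_{G\in\mathcal F_{-j}}\|y-G\|_n^2-\inf_{G\in\mathcal F}\|y-G\|_n^2>\tau\sigma^2. \tag{3.1}
$$

Here $\tau=\kappa a^2/12$ and $a=\kappa^3/(64(1+M))$.

**Theorem 3.1 (Arbitrary dynamics).** Under Assumption 2.1, let $0<\sigma\le1$ and $n\ge C(\log p+\sigma^{-1/d})$. From any initial state, the test (3.1) succeeds with probability at least $1-e^{-cn}$.

Let $n^*(\mathcal C)$ be the least $n$ for which some estimator succeeds with probability at least $3/4$, for every network in $\mathcal C$ and every initial state. The estimator may know $\sigma$ and the noise law.

**Theorem 3.2 (Sharp rates and threshold).** Fix a noise law on $[-1,1]$ satisfying (A2), and let $s\ge2$. Let $d\ge1$ if $\theta=\infty$, and $d\ge2$ otherwise. Suppose $B\ge B_0(\theta,d)$. Then, uniformly over large $p$ and small $\sigma>0$,

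$$
n^*(\mathcal C_\theta)\asymp
\begin{cases}
\log p+\log(1/\sigma),&0<\theta<1,\\
\log p+\sigma^{-1/d},&1<\theta\le\infty.
\end{cases}
$$

The obstruction for $\theta>1$ is synchronization. Two series follow a common clock, and a target reads one of them through a coupling of slope close to one. We store an independent copy of the noise in the couplings. Exchanging the stored noise with the live noise changes the parent but leaves the law of the data exactly the same.

That example mixes slowly. The next theorem shows that the exponent persists under rapid mixing.

**Theorem 3.3 (Mixing does not lower the exponent).** Let the noise be standard normal, and let $s\ge3$, $B\ge B_0(d)$ and $\epsilon>0$. Suppose $\sigma$ is small enough, $p\ge\sigma^{-4}$ and $n\le\sigma^{-1/d+\epsilon}$. Then every estimator fails with probability greater than $1/4$ on some network in $\mathcal C_\infty$ whose trajectory is stationary and $C\log(1/\sigma)$-dependent.

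In these networks, the $\beta$-mixing coefficients of the whole vector process vanish beyond lag $C\log(1/\sigma)$.

## 4 Computational Algorithm

The test (3.1) enumerates $O(p^s)$ parent sets per node. For expanding networks, greedy fits suffice.

### 4.1 Greedy Additive Fits

With $\delta_0$ from Lemma 2.2, set

$$
\eta=\delta_0\kappa^{5/2}/96,\qquad q=\lceil sB/\eta\rceil,\qquad L_0=\lceil16s^2B^2/(5\eta^2)\rceil.
$$

For a set $S$ of coordinates, let $\mathcal D_S$ contain the functions $g(u_j)$, $j\in S$, that are constant on the $q$ cells and bounded by $sB$. The routine $\mathrm{Fit}(S)$ starts at $G_0=0$ and takes $L_0$ Frank–Wolfe steps:

$$
g_k\in\arg\max_{g\in\mathcal D_S}\langle y-G_k,g\rangle_n,\qquad G_{k+1}=\frac{k}{k+2}G_k+\frac2{k+2}g_k.
$$

For a given coordinate, the best $g$ equals $sB$ times the sign of the summed residual on each cell. A step therefore costs $O(np)$ operations, and the output uses at most $L_0$ coordinates.

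### 4.2 The Greedy Granger Test

**Algorithm 1.** For each node $i$:

1. Run $\mathrm{Fit}$ on all coordinates, and let $T$ be the set it uses.
2. For each $j\in T$, run $\mathrm{Fit}$ on all coordinates except $j$, obtaining $G$.
3. Report $j\to i$ if $\|y-G\|_n>3\eta$.

**Theorem 4.1.** Under Assumption 2.1, suppose that the network is expanding, $0\le\sigma\le\eta/3$ and $n\ge C\log(p+V_0)$. Then Algorithm 1 succeeds with probability at least $1-e^{-cn}$ and uses $O(np^2)$ operations.

In particular, $n=O(\log p)$ suffices if $U[0]$ is uniform, including when $\sigma=0$. It also suffices if $\sigma>0$ and the process is stationary.

## 5 Conclusions

In general, recovering the graph takes as many observations as resolving the couplings down to the noise level. Rapid mixing does not change this exponent. In an expanding network, chaos supplies the missing variation, and a Granger test works in the deterministic limit.

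Several limits remain. We do not treat $\theta=1$ or $d<1$. Maps with critical points, such as the logistic map, are covered only by the general bound. The constants in Theorem 4.1 are very large, and the network in Theorem 3.3 is an engineered worst case. We do not know whether the general rate is attainable in polynomial time with an exponent independent of $s$.

## 6 Appendix: Proofs

### 6.1 Basic Facts and Lemmas

By (A2), $\mathbb Ee^{\xi_i[t]^2/4}\le\sqrt2$. Markov's inequality gives, for each node,

$$
\mathbb P(\|\xi\|_n>3)\le e^{-n}. \tag{6.1}
$$

The density of $\sigma\xi_i[t]\bmod1$ has variation at most $M/\sigma$, so it is bounded by $1+M/\sigma$.

**Lemma 6.1 (Level sets).** For all $z$ and $\delta>0$, the set $\{x\in A_{ij}:|f_{ij}(x)-z|\le\delta\}$ is covered by at most $2/\kappa$ intervals of length $2\delta/\kappa$.

*Proof.* Cut $[0,1)$ into at most $2/\kappa$ intervals of length at most $\kappa$. Two points $v,w$ of the set in the same interval satisfy $\kappa|v-w|\le|f_{ij}(v)-f_{ij}(w)|\le2\delta$. ∎

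**Variation.** The number $V_k(\mu)$ is the integral, over the other coordinates, of the essential variation of $\mu$ in coordinate $k$ (Evans and Gariepy, 1992, Section 5.10). Working on each circle gives the following facts for a probability density $\mu$.

- (V1) If $\varphi$ is bounded, measurable and uniformly Lipschitz in coordinate $k$, then $|\int\mu\,\partial_k\varphi|\le\|\varphi\|_\infty V_k(\mu)$.
- (V2) If all sections of $E$ in direction $k$ have length at most $\delta$, then $\int_E\mu\le\delta(1+V_k(\mu))$.
- (V3) For Lipschitz $g$, we have $V_k(g\mu)\le\|g\|_\infty V_k(\mu)+\|\partial_kg\|_\infty$.

Convolution with a probability measure does not increase $V$.

**Tables.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-3/2,3/2]$ and has compact support in $(-2,2)$. Take points $x_t\in[2h,1-2h]$ at mutual distances at least $4h$. The *table* with values $a_t$ and width $h$ is

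$$
g(x)=\sum_ta_t\,\chi\big((x-x_t)/h\big).
$$

It equals $a_t$ within $3h/2$ of $x_t$ and vanishes near $0$ and $1$. The supports are disjoint, so $|g^{(k)}|\le C_kh^{-k}\max|a_t|$, and its Hölder norm is at most $Ch^{-d}\max|a_t|$.

**Two priors.** Suppose an edge is always visible under one prior on networks and absent under another. If the two laws of the data are within $1/4$ in total variation, the two average failure probabilities of any estimator sum to at least $3/4$. Some network then has failure probability at least $3/8$.

### 6.2 Proof of Lemma 2.2

**Step 1: Contraction of variation.** Let $\mathcal L\mu$ be the image of a probability density $\mu$ under $F\bmod1$. Put $w_{kj}=\sup|W_{kj}|$. For $\varphi\in C^1(\mathbb T^p)$ with $|\varphi|\le1$, the chain rule gives

$$
(\partial_j\varphi)\circ F=\sum_k\partial_k\psi_k-(\varphi\circ F)\sum_k\partial_kW_{kj},\qquad \psi_k=W_{kj}\cdot(\varphi\circ F).
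$$

By additivity, only column $k$ of $DF$ depends on $u_k$. Hence

$$
\partial_kW_{kj}=-\Big(\sum_iW_{ki}f''_{ik}\Big)W_{kj}.
$$

Since $|W_{ki}|\le\theta<1$, we get $\sum_k|\partial_kW_{kj}|\le B$. In the smooth case, (V1) now gives $V_j(\mathcal L\mu)\le\theta V(\mu)+B$.

In the piecewise case, fix all coordinates except $u_k$. On each piece, subtract from $\psi_k$ the affine function with the same one-sided endpoint values. The remainder is Lipschitz on the circle and bounded by $2w_{kj}$. The affine part has slope at most $2Bw_{kj}$. Thus $V_j(\mathcal L\mu)\le2\theta V(\mu)+2B$.

Let $P\mu$ be $\mathcal L\mu$ convolved with the noise. In both cases there is $\vartheta<1$ with

$$
V(P\mu)\le\vartheta V(\mu)+2B. \tag{6.2}
$$

**Step 2: Burn-in.** Define

$$
\vartheta_1=\frac{1+\vartheta}2,\qquad V_*=\frac{2B+1}{1-\vartheta_1},\qquad\delta_0=\frac{\kappa}{32(1+V_*)}.
$$

Either $U[0]$ or $U[1]$ has a density with $V\le V_0$. By (6.2), the density of $U[t_0]$ has $V\le V_*$ for some $t_0\le C\log(2+V_0)$. Our assumption on $n$ lets us take $t_0\le\kappa n/4$.

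**Step 3: Reweighting.** Fix a nonempty thin set $E$. Put $r=\delta_0/(2Lq)$ and $\psi(u)=(1-\operatorname{dist}_\infty(u,E)/r)_+$. If $\psi(u)>0$, then either $u\in E$ or one of the $L$ relevant coordinates is within $r$ of a cell boundary. By (V2), every density with $V(\mu)\le V_*$ satisfies

$$
\int\psi\mu\le(1+V_*)(\delta_0+2Lqr)=\kappa/16.
$$

Choose $0<\beta\le r$ with $\vartheta e^\beta\le\vartheta_1$. Let $\tilde\mu_{t_0}$ be the density of $U[t_0]$, and define

$$
z_t=\int e^{\beta\psi}\tilde\mu_t\ge1,\qquad\tilde\mu_{t+1}=P\big(e^{\beta\psi}\tilde\mu_t/z_t\big).
$$

If $V(\tilde\mu_t)\le V_*$, then (V3) and (6.2) give

$$
V(\tilde\mu_{t+1})\le\vartheta e^\beta(V_*+1)+2B\le V_*.
$$

So the bound holds at all times, and $z_t\le1+2\beta\int\psi\tilde\mu_t\le e^{\beta\kappa/8}$. By the Markov property,

$$
\mathbb E\exp\Big(\beta\sum_{t=t_0}^{n-1}\psi(U[t])\Big)=\prod_{t=t_0}^{n-1}z_t\le e^{\beta\kappa n/8}.
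$$

The probability of at least $\kappa n/4$ visits to $E$ from time $t_0$ onward is therefore at most $e^{-\beta\kappa n/8}$. There are at most $p^L2^{q^L}$ thin sets, and a union bound finishes the proof. ∎

### 6.3 Proof of Theorem 3.1

The class $\mathcal H$ has uniform $\delta$-entropy at most $C\delta^{-1/d}$ (Kolmogorov and Tikhomirov, 1959). Take $\delta=\tau\sigma/18$ and build a net for each support $S$. Their union $\mathcal N$ satisfies

$$
\log|\mathcal N|\le C(\log p+\sigma^{-1/d}).
$$

Every $G\in\mathcal F$ is uniformly within $\delta$ of some $G'\in\mathcal N$ that uses no additional coordinate.

**Step 1: Separation.** Fix $i,j$ and a function $G'\in\mathcal N$ that does not depend on $u_j$. Let $I_t$ be the indicator of

$$
U_j[t]\in A_{ij},\qquad|F_i(U[t])-G'(U[t])|\le a\sigma.
$$

For $t\ge1$, condition on the past and on all noise at time $t$ except $\xi_j[t]$. Then $U_j[t]$ has density at most $(1+M)/\sigma$. By Lemma 6.1, the conditional mean of $I_t$ is at most $4a(1+M)/\kappa^2=\kappa/16$. Consequently $\mathbb E\exp(\sum_{t<n}I_t)\le e^{1+\kappa n/8}$, and

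$$
\mathbb P\Big(\sum_{t<n}I_t\ge\kappa n/2\Big)\le e^{1-3\kappa n/8}.
$$

Outside this event, visibility of $j\to i$ implies

$$
\|F_i-G'\|_n^2\ge\kappa a^2\sigma^2/2=6\tau\sigma^2. \tag{6.3}
$$

**Step 2: Noise.** For any $G'\in\mathcal N$, put $\Delta=G'-F_i$. Successive conditioning and (A2) give

$$
\mathbb E\exp\Big(\frac{n\langle\xi,\Delta\rangle_n}{2\sigma}-\frac{n\|\Delta\|_n^2}{8\sigma^2}\Big)\le1.
$$

With probability at least $1-e^{-\tau n/8}$, it follows that $2\sigma\langle\xi,\Delta\rangle_n\le\|\Delta\|_n^2/2+\tau\sigma^2/2$. Writing $R=\sigma^2\|\xi\|_n^2$, this says

$$
\|y-G'\|_n^2\ge R+\tfrac12\|F_i-G'\|_n^2-\tfrac12\tau\sigma^2. \tag{6.4}
$$

**Step 3: Conclusion.** By a union bound, the events of Steps 1 and 2 and the bound $R\le9\sigma^2$ hold for all $i,j,G'$ with probability at least $1-e^{-cn}$.

If $\|y-G\|_n>4\sigma$, then $\|y-G\|_n^2\ge R+7\sigma^2$. Otherwise, passing from $G$ to $G'$ increases the squared residual by at most $9\sigma\delta=\tau\sigma^2/2$. By (6.4), the infimum over $\mathcal F$ therefore lies in $[R-\tau\sigma^2,R]$.

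If $j\notin\mathcal P_i$, then $F_i\in\mathcal F_{-j}$. The infimum over $\mathcal F_{-j}$ is at most $R$, so the edge is not reported. If the edge is visible, (6.3) and (6.4) make that infimum at least $R+2\tau\sigma^2$, so it is reported. ∎

### 6.4 Proof of Theorem 4.1

Work on the event of Lemma 2.2 with $L=L_0+s$, and assume $\|\xi\|_n\le3$ for every node. Let $F^q$ be obtained from $F_i$ by replacing each coordinate with the left endpoint of its cell. Then $|F^q-F_i|\le\eta$, so $\|y-F^q\|_n\le2\eta$.

**Fits that may use all parents have small residual.** The Frank–Wolfe bound (Jaggi, 2013, Theorem 1) gives

$$
\|y-G_k\|_n^2\le\min_{G\in\operatorname{conv}\mathcal D_S}\|y-G\|_n^2+\frac{16s^2B^2}{k+2}.
$$

If $S\supseteq\mathcal P_i$, then $F^q\in\operatorname{conv}\mathcal D_S$. The output then has squared residual at most $4\eta^2+5\eta^2=9\eta^2$. Hence no absent edge is reported.

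**Fits that omit a visible parent have large residual.** Suppose an output $G$ does not use a visible parent $j$, yet $\|y-G\|_n\le3\eta$. Then $\|F^q-G\|_n\le5\eta$. With $b=8\eta/\sqrt\kappa$, we have $|F^q-G|>b$ at no more than $\kappa n/2$ times. The trajectory therefore makes at least $\kappa n/2$ visits to

$$
E=\{u:\ \text{the cell of }u_j\text{ meets }A_{ij},\ |F^q(u)-G(u)|\le b\}.
$$

Membership in $E$ depends on the cells of at most $L$ coordinates. Fix all coordinates except $j$. There is a number $z$ such that each point of the section is within $1/q$ of some $x\in A_{ij}$ with $|f_{ij}(x)-z|\le2b$. By Lemma 6.1, the section has length at most

$$
\frac2\kappa\Big(\frac{4b}\kappa+\frac2q\Big)\le\frac{12b}{\kappa^2}=\delta_0.
$$

So $E$ is thin, a contradiction. Every visible parent therefore belongs to $T$ and is reported.

There are at most $L_0+1$ fits per node, which gives the running time. A uniform initial state has $V_0=0$. A stationary law with $\sigma>0$ has finite variation, so (6.2) gives $V_0\le2B/(1-\vartheta)$. ∎

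### 6.5 Proof of Theorem 3.2

The upper bounds follow from Theorems 3.1 and 4.1. We prove three lower bounds.

**Step 1: $n^*\ge c\log p$.** Choose an integer $m\ge\max\{2,2/\theta\}$. Put $f_{jj}(x)=mx$ for all $j$ and $f_{pJ}(x)=x$, where $J$ is uniform on $\{1,\dots,p-1\}$. There are no other edges, and $X[0]=0$. The column sums in (E2) are at most $2/m$. All edges are visible, so success determines $J$.

The data are equivalent to the first $p-1$ paths, which are independent of $J$, together with

$$
Z[t]=X_p[t+1]-mU_p[t]=U_J[t]+\sigma\xi_p[t+1],\qquad t<n.
$$

For $t\ge1$,

$$
Z[t]-mZ[t-1]=-\lfloor X_J[t]\rfloor+\sigma\big(\xi_J[t]+\xi_p[t+1]-m\xi_p[t]\big).
$$

The integer part takes at most $m+2$ values. Given its past, $Z[t]$ therefore lies in a set of length at most $2(m+2)^2\sigma$. This also holds for $t=0$.

Given $J$ and the first $p-1$ paths, the differential entropy of $Z$ is at least $n\log(\sigma/M)$. The mutual information between $J$ and the data is thus at most $n\log(2M(m+2)^2)$. Fano's inequality gives $n\ge c\log p$.

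**Step 2: $n^*\ge c\log(1/\sigma)$.** Use the same network with $J\in\{1,2\}$. Let $x_t=m^{t-n-1}$ for $t<n$, let $h=x_0/4$, and start both candidates at $x_0$. Replace $f_{pJ}$ by $x+g(x)$, where $g$ is a table at the $x_t$ with independent values uniform on $[-c_0h^d,c_0h^d]$. For small $c_0$, the network is in $\mathcal C_\theta$ and $|g'|\le1/2$, so the edge is visible.

If $\sigma m^n\le h$, both candidates stay within $\sigma m^n$ of $x_t$. Given their paths, changing $J$ shifts each $Z[t]$ by at most $2\sigma m^n$. The two laws of the data are then within $n\sigma m^n/(c_0h^d)$ in total variation. For $n\le c\log(1/\sigma)$, the condition holds and the distance is at most $1/4$.

**Step 3: $n^*\ge c\sigma^{-1/d}$ when $\theta>1$.** Put $h=1/(8n)$ and $x_t=1/4+4ht$. Fix a smooth 1-periodic function $\omega$ with $\omega(x)=x$ on $[1/16,15/16]$. For $J\in\{2,3\}$ and a small $\rho>0$, define

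$$
\begin{aligned}
f_{11}(x)&=x+4h-\sigma\sin\big(\pi(x-1/4)/(2h)\big),\\
f_{kk}(x)&=x-\rho\,\omega(x),\qquad f_{k1}(x)=\rho\,\omega(x)+4h+g_k(x)\quad(k=2,3),\\
f_{4J}(x)&=x+g_4(x),\qquad f_{jj}(x)=mx\quad(j\ge4).
\end{aligned}
$$

All nodes start at $1/4$. The $g_k$ are random tables of width $h$ at $x_0,\dots,x_{n-1}$.

To specify them, draw independent copies $\xi'_2,\xi'_3$ of the noise sequences. Let $\bar J$ be the other element of $\{2,3\}$, and write $(Q\zeta)[t]=\sum_{r=1}^t(1-\rho)^{t-r}\zeta[r]$. The table values at $x_t$ are

$$
g_k(x_t)=\sigma\xi'_k[t+1]\quad(k=2,3),\qquad g_4(x_t)=\sigma\,Q(\xi'_{\bar J}-\xi'_J)[t].
$$

They are bounded by $2\sigma/\rho$.

*Membership in the class.* Choose an integer $m$ with $1+1/m<\theta$, and suppose $\sigma\le c_0\rho h^d$. As $\rho,c_0\to0$, the Jacobian of the first four nodes tends uniformly to $\operatorname{diag}(1,1,1,m)+e_4e_J^\top$. The inverse of this matrix has absolute column sums at most $1+1/m$.

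The Hölder norms are bounded, and so are the second derivatives when $d\ge2$. For small fixed $\rho$ and $c_0$, the network thus lies in $\mathcal C_\theta$, and $J\to4$ is visible.

*The trajectory.* The clock error $e[t]=X_1[t]-x_t$ obeys

$$
e[t+1]=e[t]-\sigma\sin\big(\pi e[t]/(2h)\big)+\sigma\xi_1[t+1].
$$

The deterministic part is increasing and sends $\pm h$ to $\pm(h-\sigma)$. Hence $|e[t]|\le h$ throughout.

For $k=2,3$, put $D_k=X_k-X_1$. By induction,

$$
D_k[t+1]=(1-\rho)D_k[t]+\big(X_1[t]+4h-X_1[t+1]\big)+\sigma(\xi_k+\xi'_k)[t+1],
$$

and $|D_k[t]|\le4\sigma/\rho\le h/2$. The induction closes because at time $t$ every table is evaluated within $3h/2$ of $x_t$, where also $\omega(x)=x$. Thus, for a sequence $X^\circ$ determined by the clock path alone,

$$
X_k=X^\circ+\sigma Q(\xi_k+\xi'_k),\qquad k=2,3,
$$

$$
X_4[t+1]-mU_4[t]=X^\circ[t]+\sigma Q(\xi_J+\xi'_{\bar J})[t]+\sigma\xi_4[t+1].
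$$

*The exchange.* Swap $(\xi_2,\xi_3)$ with $(\xi'_2,\xi'_3)$. This preserves their joint law and leaves $X_1,X_2,X_3$ unchanged. It turns the last display for $J=2$ into the display for $J=3$. The two laws of the data are identical whenever $\sigma\le c_0\rho(8n)^{-d}$, which proves the bound. ∎

When $\kappa$ is small, all edges in these three constructions are visible. The same lower bounds therefore hold for exact recovery.

### 6.6 Proof of Theorem 3.3

We may assume $\epsilon<1/d$. All limits are taken as $\sigma\to0$. Put $\bar n=\lceil2\sigma^{-1/d+\epsilon}\rceil$. Fix a large integer $k$, and let $N$ be a power of two in $[\bar n^{1+2/k},2\bar n^{1+2/k}]$. For $k$ large enough, $N\le\sigma^{-1/d+\epsilon/2}$.

We first construct a hard problem with independent observations, and then realize it as a network.

**Step 1: A design that depends on hidden labels.** Choose distinct $\lambda_0,\dots,\lambda_k\in(0,1/2)$, and weights $w_r$ such that

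$$
\sum_r2w_r(1+\lambda_r)=1,\qquad\sum_rw_r\lambda_r^D(1+\lambda_r)^2=0\quad(0\le D<k). \tag{6.5}
$$

Such weights exist because, after division by $1+\lambda$, the polynomials involved have degrees $0,1,\dots,k$.

For $J\in\{1,2\}$, let $\Gamma_J$ be the covariance matrix of $(\xi_1,\xi_2,\xi_J+\xi_3)$, with independent standard normal $\xi$'s. Since $0\preceq\Gamma_J\preceq3I$, the matrices

$$
\Omega_r=\sigma^2\big(3|w_r|I-w_r\Gamma_J\big)
$$

are positive semidefinite.

Take $N$ left cells and $N$ right cells. Give them independent labels $\zeta(c)$ and $\zeta'(c')$, each consisting of $k+1$ independent standard normal vectors in $\mathbb R^3$. Define

$$
G(c,c')=\sum_r\Omega_r^{1/2}\zeta_r(c)+\sum_r\Omega_r^{1/2}\zeta'_r(c').
$$

Consider the Gaussian law under which corresponding entries of $\zeta_r$ and $\zeta'_r$ have correlation $\lambda_r$, and all other entries are uncorrelated. Let $K(\zeta,\zeta')$ be its density relative to the product law. Integrating out either argument gives $1$, and $\mathbb EK^2<\infty$.

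Given the labels, draw $\bar n$ independent pairs $(c_t,c'_t)$ from

$$
\Pi(c,c')=\frac{K(\zeta(c),\zeta'(c'))}{N^2Z},
$$

where $Z$ is the normalizing constant. We observe the pairs and $O_t=G(c_t,c'_t)+\sigma\nu_t$, with independent $\nu_t\sim N(0,\Gamma_J)$.

**Step 2: These observations do not reveal $J$.** The $N^2$ variables $K(\zeta(c),\zeta'(c'))-1$ are centered and uncorrelated. So $Z=1+O_P(1/N)$, and $Z^{\bar n}\to1$ in probability.

View the observed pairs as edges of a bipartite multigraph. Call it *good* if it has no path with $k+2$ edges and no cycle with at most $k+2$ edges, counting repeated edges as cycles. A good graph is a forest.

The product of the factors $K$ along a path has mean $1$. Along a cycle of length $\ell$, it has mean at most $(\mathbb EK^2)^{\ell/2}$, by Cauchy–Schwarz applied to the two perfect matchings. A union bound gives

$$
\mathbb P(\text{not good},\ Z\ge1/2)\le C\frac{\bar n^{k+2}}{N^{k+1}}+C\sum_{\ell=2}^{k+2}\Big(\frac{\bar n}N\Big)^\ell\to0.
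$$

Reweight the joint law by $\Lambda=\mathbf 1_{\rm good}Z^{\bar n}$. Each good sequence of pairs now has mass $N^{-2\bar n}$, as one sees by integrating out leaves. Hence $\mathbb E\Lambda\le1$. Since $\Lambda\ge0$ and $\Lambda\to1$ in probability, we get $\mathbb E|\Lambda-1|\to0$.

Under the reweighted law and given the pairs, the labels form a Gaussian Markov forest. In block $r$, labels at distance $D$ have correlation $\lambda_r^D$. The $O_t$ are therefore centered and jointly Gaussian, with

$$
\operatorname{Cov}(O_t)=\sum_r2(1+\lambda_r)\Omega_r+\sigma^2\Gamma_J.
$$

Edges in different trees give independent observations. For distinct edges in one tree, the nearest endpoints are at some distance $D<k$, and

$$
\operatorname{Cov}(O_t,O_{t'})=\sum_r\lambda_r^D(1+\lambda_r)^2\Omega_r.
$$

By (6.5), neither covariance depends on $J$. The two original laws of the observations are therefore within $o(1)$ in total variation.

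**Step 3: A network that samples the design.** We use a layered network in which each node depends only on the preceding layer. A *pass* consists of layer $\ell$ at time $t+\ell$, for all $\ell$. Different passes use different noise variables, so they are i.i.d. given the network.

The construction has fewer than $\sigma^{-4}$ nodes. With probability $1-o(1)$, all their noise variables in $\bar n$ passes satisfy $|\xi|\le\log(1/\sigma)$. We describe the network on this event.

*Gates.* Store a symbol $b\in\{0,1,2\}$ as $(1+b)/4$ plus noise. Use smooth couplings that are constant within $1/16$ of these three levels. A node with two parents can then store $\phi_1(b_1)+\phi_2(b_2)$ for any Boolean-valued $\phi_1,\phi_2$. Its children can read this sum as an AND or an OR. Thus finitely many fixed couplings implement every Boolean circuit of fan-in two. Delay nodes make the circuit layered.

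*Random bits.* Fix a smooth, odd, nondecreasing $\Psi$ with $\Psi(e)=2e$ for $|e|\le1/32$ and $\Psi(e)=1/8$ for $e\ge1/20$. Use a chain of nodes with values $3/8+e_\ell$, where $e_0=\sigma\xi$ and $e_{\ell+1}=\Psi(e_\ell)+\sigma\xi$, with fresh noise at each node.

Two layers after $|e_\ell|$ first exceeds $1/32$, the chain stores $0$ or $1$, and it keeps that value. Until then it is a linear Gaussian chain with standard deviation at least $2^\ell\sigma$. After $\lceil4\log_2(1/\sigma)\rceil$ layers, it is undecided with probability $O(\sigma^3)$. By symmetry, its sign is a fair bit.

*Memory.* Draw a list of $2^b$ independent pairs from $\Pi$, where $\bar n^3\le2^b\le2\bar n^3$. This list is part of the random network. In each pass, $b$ random bits form an address, and a decoder activates the selector of that address.

For each stored binary digit, a memory node copies its selector if the digit is $1$ and stores $0$ otherwise. Trees of OR gates collect the selected pair. An unselected memory node stores $0$ whatever its digit. Observing the entire circuit therefore reveals only the selected entry.

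*Conversion.* Number the cells $0,\dots,N-1$. Starting from $z=1/4$, apply $z\mapsto1/8+z/2+\text{digit}/4$ to the digits of $c$, least significant first. This gives a node $z$ within $2\sigma\log(1/\sigma)$ of $1/4+c/(2N)$. Construct $z'$ from $c'$ in the same way, and add copies of both in the next layer.

All these errors are $o(1/N)$. Each coordinate $G_\ell$ of $G(c,c')$ can therefore be computed as a sum of two tables of width $1/(8N)$.

*Output.* Add three nodes

$$
v_1=z+G_1+\sigma\xi_1,\qquad v_2=z+G_2+\sigma\xi_2,\qquad v_3=v_J+(G_3-G_J)+\sigma\xi_3.
$$

The tables for $v_3$ read the delayed copies of $z$ and $z'$. Then $(v_1-z,v_2-z,v_3-z)$ is the vector $O_t$ of Step 1. The edge $v_J\to v_3$ has slope one and is always visible, while the other candidate edge is absent.

**Step 4: Conclusion.** The network has in-degree at most three, depth $O(\log(1/\sigma))$ and $O(\bar n^3\log^3(1/\sigma))\le\sigma^{-4}$ nodes. Set $F_i=0$ for all remaining nodes. Run from the infinite past, it is stationary and $C\log(1/\sigma)$-dependent.

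With probability $1-o(1)$, all label entries are at most $\log(1/\sigma)$ in absolute value. The tables then have Hölder norm $O(\sigma N^d\log(1/\sigma))=o(1)$. Conditioning on this event puts both priors in $\mathcal C_\infty$, at a total variation cost of $o(1)$.

The observed window is contained in $\bar n$ passes. Their addresses are distinct with probability $1-o(1)$. In that case, given the labels, the retrieved pairs are independent draws from $\Pi$, independent of the circuit noise. Outside events of probability $o(1)$, the data are a fixed function of these pairs, the $O_t$ and noise whose law does not involve $J$.

By Step 2, the two laws of the data are within $o(1)$ in total variation. The two-prior bound of Section 6.1 completes the proof. ∎
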